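# The Price of Nearest-Controller Assignment in Metric SDN Edge Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the edge controller placement model of Qin, Poularakis, Iosifidis and Tassiulas, the best controller for a node need not be its nearest one, because synchronization cost depends on where the node is assigned. We determine how much is lost if nodes attach to the nearest controller anyway. We assume that assignment costs form a metric and that the operator chooses which controllers, including the cloud, accept nodes. Synchronization costs are arbitrary and nonnegative. With the uniform flow rates of the original model, the worst-case loss is exactly a factor of 2. A simple pruning algorithm attains this factor relative to any given placement. Approximating the best nearest-assignment placement within any smaller constant is NP-hard, even on instances where the original problem is trivial. Both results extend to flow rates that differ by a factor κ and to nodes that may pick any controller within ρ times the nearest distance. The exact constant is $1+\sqrt\kappa$ for $\rho=1$ and $1/(1-2^{-1/\rho})$ for $\kappa=1$.**

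## I. Introduction

### A. Motivation

Running several SDN controllers at the network edge shortens control paths, but the controllers must then exchange state. Qin et al. [1] measured this traffic and found that part of it grows with the number of nodes that a controller manages. Their edge controller placement (ECP) problem therefore optimizes locations and assignments together. In their optimal assignment [1, Lemma 1], each node minimizes its distance plus a *fee*, which is the cost of spreading its state from the chosen controller to the rest of the cluster.

The testbed in the same paper uses a simpler rule: every device goes to its nearest controller. This is also the rule of the original controller placement problem [2]. It requires no assignment table and no knowledge of the fees. However, a controller installed for a few remote nodes may now attract many others, each of which incurs its high fee. The operator can respond only by withdrawing controllers, and the displaced nodes may then move to even more expensive ones.

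This leads to our question. *If the operator chooses the controllers but the nodes attach by distance alone, how close can it come to the joint optimum, and how should it choose?*

### B. Methodology and Contributions

We give a worst-case analysis under two standing assumptions: assignment costs form a metric, and the operator may stop the cloud controller from accepting nodes. The loss is unbounded if either is dropped. The triangle inequality readily gives a bound of 3, and we know of no better bound in the literature. Our results are the following.

- *Pruning Algorithm.* With uniform rates, every placement has a subset whose cost under nearest assignment is at most twice the placement's cost under optimal assignment. The subset can be found in polynomial time, for arbitrary synchronization costs.
- *Exact Price.* The factor 2 cannot be improved by any choice of controllers, even when synchronization costs also form a metric.
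- *Approximation Threshold.* Unless P = NP, the best placement for nearest assignment cannot be approximated within $2-\varepsilon$ in polynomial time. When the only synchronization cost is per-node reporting to the cloud, our algorithm matches this bound.
- *Unequal Rates and Inexact Choices.* All three results hold, with an explicit constant $\alpha(\rho,\kappa)$ in place of 2, for rates in $[1,\kappa]$ and nodes that choose within $\rho$ times the nearest distance.
- *Proportional Costs.* If $\rho=\kappa=1$ and all costs are multiples of one metric, as in the evaluation of [1], the price lies between 1.369 and 1.523. We do not close this gap.

Section II gives the model and Section III the algorithm. Section IV proves the matching lower bounds, and Section V treats proportional costs. Sections VI and VII discuss earlier work and open questions. All lemmas are proved in the appendix.

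## II. Modeling Nearest-Controller Assignment

As in [1], there are edge nodes $\mathcal N$, possible hosts $\mathcal N_h\subseteq\mathcal N$, a cloud controller $c$, synchronization costs $w^{con}_{ml},w^{dep}_{ml}\ge0$ and a weight $\gamma\ge0$. We call the hosts and the cloud *sites*. The assignment costs $d_{nm}$ form a metric on $\mathcal N\cup\{c\}$. Throughout, a metric may put distinct points at distance zero.

The operator announces a nonempty *list* $S$ of sites that accept nodes. The cloud always runs and synchronizes, so the running controllers are $S\cup\{c\}$. Define the constant synchronization cost and the fee of site $m$ by
$$W(S)=\gamma\sum_{m,l\in S\cup\{c\}}w^{con}_{ml},\qquad s_m(S)=\gamma\sum_{l\in S\cup\{c\}}w^{dep}_{ml}.$$
Neither quantity increases when $S$ shrinks.

Fix rationals $\rho,\kappa\ge1$. Node $n$ has a flow rate $t_n\in[1,\kappa]$, and its *cost at* $m$ is $t_nd_{nm}+s_m(S)$. The rate scales only the first term because, in the emulations of [1], new flows increase controller-node traffic but not inter-controller traffic. Under optimal assignment, a list costs
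$$J^*(S)=W(S)+\sum_{n\in\mathcal N}\min_{m\in S}\big(t_nd_{nm}+s_m(S)\big).$$
Let $\mathrm{OPT}=\min_SJ^*(S)$. For $\kappa=1$ this is exactly the ECP optimum of [1].

*Definition 1:* A site $m\in S$ is *admissible* for $n$ if $d_{nm}\le\rho\min_{l\in S}d_{nl}$. The cost of $S$ under nearest assignment is
$$J^{near}(S)=W(S)+\sum_{n\in\mathcal N}\ \max_{m\text{ admissible for }n}\big(t_nd_{nm}+s_m(S)\big).$$
The *price of nearest assignment* is the supremum of $\min_SJ^{near}(S)/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$.

The basic case is $\rho=\kappa=1$. Larger $\rho$ allows for nodes that measure distances imprecisely.

An optimal ECP placement, deployed unchanged, can lose a factor approaching 3. Take a cloud with fee 0 and, at distance 1, a host with fee $1-\varepsilon$. Put many nodes just on the host's side of the midpoint. The optimum runs the host to serve itself and sends the other nodes to the cloud, at about $1/2$ each. Under nearest assignment they pay about $3/2$ each.

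Both standing assumptions are needed. Without the triangle inequality, a host of fee 1 can be so far from the cloud that it must be listed, while many nodes are at distance 0 from it and $\varepsilon$ from a cloud of fee 0. If instead the cloud must accept nodes, let a very remote host $l$ give it fee 1 through $w^{dep}_{cl}$. Put many nodes at the cloud's location, at distance $\varepsilon$ from a host of fee 0. In both examples the loss is about $1/\varepsilon$.

We will show that the price is the root $\alpha=\alpha(\rho,\kappa)>1$ of
$$\kappa\Big(\frac{\alpha}{\alpha-1}\Big)^{\rho}=\kappa+1+\frac{\rho(\kappa-1)}{\alpha}.\tag{1}$$
With $x=1/\alpha$, this reads $\kappa((1-x)^{-\rho}-1)-\rho(\kappa-1)x=1$. On $[0,1)$ the left side rises from 0 to $\infty$ with derivative at least $\rho$. Hence the root is unique and $\alpha\ge\rho$. In particular,
$$\alpha(1,1)=2,\qquad\alpha(1,\kappa)=1+\sqrt\kappa,\qquad\alpha(\rho,1)=\frac1{1-2^{-1/\rho}}.$$
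We also put $\lambda=1+\rho(\kappa-1)/\alpha$, so that
$$1\le\lambda\le\kappa,\qquad(1+\lambda/\kappa)^{1/\rho}=\alpha/(\alpha-1).\tag{2}$$

## III. Pruning Algorithm

Fix a list $S$, for example the output of any ECP algorithm, and write $s_m=s_m(S)$. For $u\ge0$ let
$$S_u=\{m\in S:\ s_m\le s_l+u\,d_{ml}\ \text{ for all }l\in S\}.$$
Thus a controller is withdrawn when the fee drops too steeply on the way to another controller. The sets $S_u$ grow with $u$ and always contain a site of minimum fee.

**Algorithm 1: Pruning**

1. For each $m\in S$, compute $u_m=\max\{(s_m-s_l)/d_{ml}:\ l\in S,\ s_l<s_m\}$. An empty maximum is 0, and division by zero gives $\infty$.
2. For each finite value $u$ among the $u_m$, evaluate $J^{near}$ on $S_u=\{m:u_m\le u\}$.
3. Return the cheapest of these at most $|S|$ lists.

For the analysis, associate with node $n$ the function
$$g_n(u)=\min_{m\in S}(u\,d_{nm}+s_m).$$
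It is nonnegative, nondecreasing, concave and piecewise linear. Its value $g_n(t_n)$ is the node's cost under optimal assignment. Wherever it is differentiable, $g_n'(u)$ is the distance from $n$ to a minimizer.

*Lemma 1:* If $o$ attains the minimum in $g_n(u)$, then $o\in S_u$. With list $S_u$, the cost of $n$ at any admissible site is at most $g_n(u)+\rho(t_n+u)d_{no}$.

In the basic case, this bound is the derivative of $(1+u)g_n(u)$. Its average over $u\in[0,1]$ is therefore $2g_n(1)-g_n(0)\le2g_n(1)$. In general, we draw $u\in[0,\lambda]$ with distribution function
$$F(v)=(\alpha-1)\big((1+v/\kappa)^{1/\rho}-1\big),$$
which satisfies $F(\lambda)=1$ by (2).

*Lemma 2:* For $u$ drawn from $F$ and every node $n$,
$$\mathbb E\big[g_n(u)+\rho(t_n+u)g_n'(u)\big]\le\alpha\,g_n(t_n).$$

So one random list, chosen without looking at the nodes, keeps the expected cost of every node within a factor $\alpha$. Sum over the nodes and use $W(S_u)\le W(S)$. Since Algorithm 1 examines every set $S_u$, we obtain the following.

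**Theorem 1:** For metric assignment costs, arbitrary nonnegative synchronization costs and any list $S$, Algorithm 1 returns in polynomial time a list $S'\subseteq S$, possibly without the cloud, such that
$$J^{near}(S')\le W(S)+\alpha\sum_ng_n(t_n)\le\alpha\,J^*(S).$$

In the basic case, a suitable list can also be found on the tradeoff curve obtained by varying $\gamma$, which [1, Fig. 5(c)] traces numerically. It suffices to overstate the importance of synchronization.

*Corollary 1:* Let $\rho=\kappa=1$ and draw $u$ uniformly from $(0,1)$. Solve ECP optimally with weight $\gamma/u$ and list the controllers that serve a node. The expected value of $J^{near}$, measured with the true weight $\gamma$, is at most $2\,\mathrm{OPT}$.

*Proof:* Let $J_a$ and $J_s$ be the assignment and synchronization costs of [1], and let $G(u)=\min(uJ_a+\gamma J_s)$ over all solutions. Removing idle controllers from the list preserves optimality. Each remaining controller attains some $g_n(u)$, so the list satisfies $S=S_u$ by Lemma 1. The same lemma gives $J^{near}(S)\le G(u)+(1+u)J_a$. For almost all $u$ we have $J_a=G'(u)$, so this bound integrates to $2G(1)-G(0)\le2\,\mathrm{OPT}$. ∎

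At $u=1$, the same argument gives the factor 3 for an optimal placement deployed unchanged.

## IV. Matching Lower Bounds

### A. Instances with fixed fees

Call an instance *cloud-only* if $w^{con}=0$ and $w^{dep}_{ml}=0$ for $l\ne c$. Its fees do not depend on the list, so listing every site solves ECP. Call an instance *fully metric* if $w^{con}=0$ and $w^{dep}$ is a metric, possibly different from $d$.

We treat both classes through *fee instances*. These consist of a metric on clients and sites, fixed fees $s_m\ge 0$ with $s_c=0$, and a rate and a positive rational weight for each client. Let $\Phi(S)$ be the total weighted cost when every client uses its worst admissible site in $S$. Let $\Phi^*$ be the total when every client uses its cheapest site overall.

*Lemma 3:* Consider a fee instance with $\nu$ sites, diameter $\Delta$ and largest fee $\bar s$, and put $E=\nu(\Delta+3\bar s)$. Let $M$ be a common denominator of the weights. There is a cloud-only instance with
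$$M\Phi(S)\le J^{near}(S)\le M\Phi(S)+E\quad\text{for all }S,\qquad\mathrm{OPT}\le M\Phi^*+E.$$
There is also a fully metric instance with extra hosts, in which the same bounds hold when all extra hosts are added to $S$, and all other lists cost more than any prescribed amount. Both instances have $O(\nu+M\mu)$ nodes, where $\mu$ is the total weight.

Taking $M$ large makes $E$ negligible, so it suffices to construct fee instances.

For $\rho=1$, the lower bounds will not depend on how ties are broken. To see this, add a number in $[\xi,2\xi]$ to the distance between every two distinct points of the fee instance. This preserves the triangle inequality. At each client, use distinct numbers, smaller for sites of larger fee. If $\xi$ is below the least gap between distinct distances, each client has a unique nearest listed site, and it is a worst one among those previously tied. Costs change by at most $2\kappa\xi$ per unit of weight.

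### B. A worst-case network

The idea is to put expensive sites behind every site, so that withdrawing it is costly unless those are withdrawn as well.

Fix an integer $K\ge2$ and put $q=1+\rho$ and $L=\lfloor\lambda K\rfloor\le\kappa K$. Form a rooted tree whose root has one child with each label $0,\dots,L$. A vertex with label $j$ has one child with each label $0,\dots,j-1$. This is a binomial tree. A vertex $x$ has *scale* $R_x=q^{\mathrm{depth}(x)}$.

The edges from $x$ to its children have length $\rho KR_x$. The cloud is joined to the root by an edge of length $K$. Hence
$$d_{xc}=KR_x,\qquad d_{xa}=K(R_x-R_a)\ \text{ for every ancestor }a\text{ of }x.\tag{3}$$
A vertex $x$ with label $j$ holds a site of fee $jR_x$. The root holds no site.

For $j\ge1$, define $B_j$ and $\varphi_j$ by
$$B_j=\rho(\kappa K+j-1)-1,\qquad B_j\varphi_j=j+q\sum_{i=1}^{j-1}\varphi_i,\tag{4}$$
and let $Q=q\sum_{j=1}^L\varphi_j$. Put $\omega_{\rm root}=1$, and $\omega_y=q\,\omega_x/B_j$ when $y$ is a child of $x$ with label $j\ge1$. There are three kinds of clients:

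- The root has a client of rate 1 and weight 1.
- Each vertex $x$ with positive label has a client of rate $\kappa$ and weight $\omega_x/R_x$.
- Each vertex with label 0 has an *anchor* of rate 1 and weight $\rho K+qL+Q$.

Given a list, let $z_x=1$ if no site at $x$ or at an ancestor of $x$ is listed, and $z_x=0$ otherwise.

*Lemma 4:* Let $x$ be the child of the root with label $j\ge1$. If all clients in its subtree use the sites at their own vertices, their total weighted cost is $q\varphi_j$. If a list contains all sites with label 0, these clients contribute at least $q(\varphi_j+z_x)$ to $\Phi$.

*Lemma 5:* As $K\to\infty$, the ratio $(\rho K+qL+Q)/(K+Q)$ tends to $\alpha$.

**Theorem 2:** For metric assignment costs, the price of nearest assignment is exactly $\alpha(\rho,\kappa)$. It has the same value on cloud-only instances and on fully metric instances.

*Proof:* The upper bound is Theorem 1. For the lower bound, sending the root client to the cloud gives $\Phi^*\le K+Q$ by Lemma 4. We claim that every list has $\Phi\ge\rho K+qL+Q$.

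If a site with label 0 is unlisted, its anchor alone pays this much. Otherwise, let $i$ be the largest label of a listed child of the root. That child is admissible for the root client, because all sites are at distance at least $K$ from the root. The root client thus contributes at least $\rho K+qi$. The $L-i$ children with larger labels have $z_x=1$, so by Lemma 4 the other clients contribute at least $Q+q(L-i)$. This proves the claim, and Lemmas 3 and 5 complete the proof. ∎

### C. Hardness of approximation

Theorem 2 leaves open the possibility of a better ratio when the comparison is with the best *list*. We exclude this with a result of Trevisan [3]: there is a constant $C$ such that, for every sufficiently large fixed $h$, Set Cover with sets of size at most $h$ cannot be approximated within $\ln h-C\ln\ln h$ in polynomial time unless P = NP.

**Theorem 3:** Fix $\rho$, $\kappa$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always finds a list of cost at most $(\alpha-\varepsilon)\min_SJ^{near}(S)$, either on cloud-only instances or on fully metric instances. On cloud-only instances with metric assignment costs, Algorithm 1 applied to the list of all sites achieves ratio $\alpha$.

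*Proof:* The last statement follows from Theorem 1, since the full list attains $\mathrm{OPT}\le\min_SJ^{near}(S)$. For the first, use Lemma 5 to fix $K$ and then a small rational $\eta\in(0,1)$ such that $\Phi_2/\Phi_1>\alpha-\varepsilon$, where
$$\Phi_1=K+Q+\eta+2\eta(\rho K+qL),\qquad\Phi_2=Q+(1-\eta)(\rho K+qL).$$
These constants do not depend on $h$.

*Construction.* Take sets $A_1,\dots,A_r$ of size at most $h$ that cover a universe $U$. Let $k$ be the size of a minimum cover; we can try every value. Note that $|U|\le hk$. Put $T=\lceil h\ln(1/\eta)\rceil$.

Choose a prime $p>\max(r,k/\eta)$ of polynomial magnitude. For $a,b\in\mathbb Z_p$ let
$$H_{ab}=\{i\in\{1,\dots,r\}:\ (ai+b\bmod p)<\lceil\eta p/k\rceil\}.$$
For uniform $(a,b)$, the events $i\in H_{ab}$ are pairwise independent and have a common probability $\pi\in[\eta/k,2\eta/k]$. By the union bound and Chebyshev's inequality, every nonempty index set $I$ satisfies
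$$\Pr[H_{ab}\cap I\ne\emptyset]\le\frac{2\eta|I|}{k},\qquad\Pr[H_{ab}\cap I=\emptyset]\le\frac{k}{\eta|I|}.\tag{5}$$

Modify the tree in three steps.

1. For each child of the root, make one copy of its subtree for each tuple $e\in U^T$. Divide the weights of its non-anchor clients by $|U|^T$. Call the top vertex of a copy a *hub*.
2. Replace the site at each hub by *ports*, one for each tuple $(i_1,\dots,i_T)$ with $e_\tau\in A_{i_\tau}$ for all $\tau$. Each port is a site with the original fee, joined to the hub by an edge of length $\delta$.
3. Replace the root by $p^2$ clients $(a,b)$ of rate 1 and weight $1/p^2$. Join each to the cloud by an edge of length $K$. Join it by an edge of length $\rho K$ to every port whose tuple meets $H_{ab}$.

Use shortest-path distances. Take $\delta<K/\rho$ inverse polynomial and so small that $\kappa\delta$ times the total weight is at most $\eta$. For fixed $h$, the instance has polynomial size.

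*A cheap list exists.* Let $I$ be a cover of size $k$. List every site that is not a port, together with one port per hub whose indices all lie in $I$. Each client in a copy then has only its own site or port admissible. Together these clients pay at most $Q+\eta$.

If $H_{ab}\cap I=\emptyset$, all listed sites except the cloud are farther than $\rho K$ from client $(a,b)$, so it pays $K$. By (5), the remaining clients $(a,b)$ have total weight at most $2\eta$, and each pays at most $\rho K+qL$. Hence $\Phi\le\Phi_1$.

*Any list with $\Phi<\Phi_2$ yields a small cover.* Every anchor must have its own site or one of its ports listed. Let $\bar z_j$ be the fraction of hubs with label $j$ that have no listed port, so that $\bar z_0=0$. Let $i$ be the largest label with $\bar z_i\le1-\eta$. Lemma 4 applies to each copy, as noted at the end of its proof. So the copies contribute at least $Q+(1-\eta)q(L-i)$.

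Let $I$ consist of the indices that occur in listed ports with label $i$. Suppose $|I|\ge k/\eta^2$. By (5), clients $(a,b)$ of total weight at least $1-\eta$ are adjacent to such a port. The port is admissible for them, so each pays at least $\rho K+qi$. This gives $\Phi\ge\Phi_2$, a contradiction. Therefore $|I|<k/\eta^2$.

Let $\theta$ be the fraction of $U$ that $I$ covers. At least an $\eta$ fraction of the tuples $e$ have all their entries covered, so $\theta^T\ge\eta$. Thus $\theta\ge\exp(-1/h)\ge1-1/h$, and at most $|U|/h\le k$ elements are uncovered. Adding one set for each gives a cover of size at most $(1+\eta^{-2})k$.

Now apply Lemma 3 with a sufficiently large polynomial $M$. An $(\alpha-\varepsilon)$-approximation algorithm then returns a list with $\Phi<\Phi_2$. It therefore approximates Set Cover within $1+\eta^{-2}$ for every fixed $h$. For large $h$, this implies P = NP by [3]. ∎

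## V. Costs Proportional to Distance

In the evaluation of [1], all three costs are multiples of the same distance. The price is then smaller, because fees that vary steeply make a two-controller placement competitive.

**Theorem 4:** Let $\rho=\kappa=1$. Over instances with metric $d$, $\gamma w^{con}=a\,d$ and $\gamma w^{dep}=b\,d$ for some $a,b\ge0$, the price of nearest assignment is at least $545/398>1.369$ and at most $(5+4\sqrt2)/7<1.523$.

*Proof of the upper bound:* Take an optimal list $S$ and assignment $\sigma$. We may assume $c\in S$. Write $\mathrm{OPT}=W+C+D$, where
$$W=W(S),\qquad C=\sum_nd_{n\sigma(n)},\qquad D=b\sum_n\sum_{l\in S}d_{\sigma(n)l}.$$
If $b=0$ or $|S|\le2$, all fees are equal and nearest assignment is optimal. Otherwise put $\beta=b(|S|-2)>0$.

In $s_m-s_o$, the terms $l=m$ and $l=o$ cancel, so $s_m-s_o\le\beta d_{mo}$. If $m$ is nearest to $n$ and $o=\sigma(n)$, then $d_{mo}\le2d_{no}$. Hence
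$$J^{near}(S)\le W+(1+2\beta)C+D.\tag{6}$$

For $l\in S\setminus\{c\}$, both fees in the list $\{c,l\}$ equal $b\,d_{lc}$. Therefore
$$J^{near}(\{c,l\})\le W+\sum_n(d_{nl}+b\,d_{lc})\le W+C+\sum_n\big((1+b)d_{\sigma(n)l}+b\,d_{\sigma(n)c}\big).$$
Averaging over $l$ gives at most $W+C+\max\{1,\frac{1+b}{\beta+b}\}D$. If $\beta\ge1$, this equals $\mathrm{OPT}$. If $\beta<1$, it is at most
$$W+C+D/\beta.\tag{7}$$
Combining (6) and (7) with weights proportional to $1-\beta$ and $2\beta^2$ bounds the ratio by $(1+\beta)/(1-\beta+2\beta^2)$. This is largest at $\beta=\sqrt2-1$, where it equals $(5+4\sqrt2)/7$.

*Proof of the lower bound:* Let $\beta=3/10$, $A=10/7$ and $Z=7/3$. For a large square $k$, put $\delta=k^{-1/2}$, $a=0$ and $b=\beta/k$. Take $k$ *core* sites, including the cloud, at mutual distance $\delta$. Add a site $m$ at distance 1 from each core site, and a *midpoint* at distance $1/2$ from all sites.

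Place weight $A/(k\delta)$ at each core site, weight 1 at $m$ and weight $Z$ at the midpoint. Realize the weights by many co-located nodes, so that the hosts' own costs are negligible. Listing everything and sending the midpoint to the core costs
$$\beta A+\beta+Z/2+o(1)=398/210+o(1).$$

Now consider a list with $xk$ core sites. Every fee is at least $b(xk-1)\delta$, so the core clients pay at least $A(1-x+\beta x)-o(1)$. There are two cases.

- If $m$ is unlisted, the total is at least $\beta A+1+Z/2-o(1)$.
- If $m$ is listed, its fee is at least $\beta x$, and both its own clients and the midpoint pay it. The resulting bound is linear in $x$, so the total is at least $\min\{A,\beta(A+1+Z)\}+Z/2-o(1)$.

Since $\beta A+1=A=\beta(A+1+Z)$, both bounds equal $545/210-o(1)$. Moving the midpoint slightly toward $m$ removes the reliance on ties. ∎

## VI. Related Work

Heller et al. [2] posed controller placement as a latency problem, where nearest assignment is optimal by definition. Zhang et al. [4] examined the role of inter-controller traffic. Our model and the optimal assignment rule are from Qin et al. [1], whose guarantee concerns cost savings under uniform $w^{dep}$. Soleymanifar et al. [5] developed a clustering method for a model of this kind. Spoerhase et al. [6] gave a constant-factor approximation for $k$-median with pairwise costs between centers. Their objective has no load-dependent term, so the question of assignment does not arise.

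In location theory, letting clients choose among open facilities is modeled by preference orderings [7] or closest assignment constraints [8]. Büsing et al. [9] study the complexity of a capacitated version. This literature mainly concerns formulations and exact solvability. We are not aware of an earlier tight bound on the cost of such constraints for metric distances and site-dependent fees.

Improving an outcome by removing options is familiar from Braess's paradox and from delegated choice [10], [11]. For selfish routing, Roughgarden [12] showed that removing nothing gives the best polynomial-time ratio unless P = NP. Here, removal lowers the ratio from 3 to 2.

Two of our tools are borrowed. Rescaling one part of a facility location objective is used by Charikar and Guha [13], and drawing a scaling parameter from a tailored distribution is used by Li [14]. The estimate (5) is standard two-point sampling [15].

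## VII. Conclusion & Future Work

With metric assignment costs, uniform rates and a cloud that may be withheld from the nodes, control over assignments is worth exactly a factor of 2 in the worst case. Pruning attains this factor relative to any placement. No polynomial-time algorithm has a smaller constant ratio against the best list unless P = NP. Equation (1) gives the corresponding constant for unequal rates and inexact choices.

The exact price for proportional costs remains open. So does the approximation threshold for the best list when the placement problem is itself hard, for example with nonzero $w^{con}$. Theorem 1 turns an $r$-approximation for ECP into a $2r$-approximation for the best list, but the two losses need not multiply.

## Appendix: Proof of Lemma 1

For every $l\in S$,
$$u\,d_{no}+s_o\le u\,d_{nl}+s_l\le u\,d_{no}+u\,d_{ol}+s_l,$$
so $o\in S_u$. Any admissible $m\in S_u$ therefore has $d_{nm}\le\rho d_{no}$, and hence $d_{mo}\le(1+\rho)d_{no}$. Membership in $S_u$ gives $s_m\le s_o+u\,d_{mo}$. Since $s_m(S_u)\le s_m$, the cost of $n$ at $m$ is at most
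$$t_n\rho\,d_{no}+s_o+u(1+\rho)d_{no}=g_n(u)+\rho(t_n+u)d_{no}.\qquad∎$$

## Appendix: Proof of Lemma 2

Write $g=g_n$, $t=t_n$ and $f=F'$, and let $g'$ be the right derivative. The expectation equals $g(0)+\int_0^\infty g'(v)\psi(v)\,dv$, where
$$\psi(v)=1-F(v)+\rho(t+v)f(v)\ \text{ on }[0,\lambda],\qquad\psi(v)=0\ \text{ for }v>\lambda.$$
Differentiating $F$ gives $\rho(\kappa+v)f(v)=F(v)+\alpha-1$. Hence $\psi=\alpha-\rho(\kappa-t)f$ on $[0,\lambda]$. It follows that $0\le\psi\le\alpha$ and, since $\rho\le\alpha$,
$$\int_0^\infty\psi=\alpha\lambda-\rho(\kappa-t)=\alpha+\rho(t-1)\le\alpha t.$$

Let $\chi=\psi-\alpha\mathbb 1_{[0,t]}$. It is nonpositive on $[0,t]$ and nonnegative afterwards. Because $g'$ is nonincreasing, $(g'(v)-g'(t))\chi(v)\le0$ for all $v$. Therefore $\int g'\chi\le g'(t)\int\chi\le0$. The expectation is thus at most $g(0)+\alpha(g(t)-g(0))\le\alpha g(t)$. ∎

## Appendix: Proof of Lemma 3

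Replace a client of weight $\mu_n$ by $M\mu_n$ co-located nodes that cannot host a controller. Every site other than $c$ becomes a host of rate 1. Set $\gamma=1$ and $w^{con}=0$.

For the cloud-only instance, put $w^{dep}_{mc}=s_m$ for each site $m$ and set all other entries to zero. The fees are as prescribed, and the hosts' own costs add at most $\nu(\Delta+\bar s)$.

For the fully metric instance, add $P=M\mu+\nu$ extra hosts of rate 1. Each is at distance $\Lambda>\rho\Delta$ from all other points, where $\Lambda$ is as large as we wish. A list that omits an extra host, or contains no original site, costs at least $\Lambda$. In every other list, each extra host serves only itself.

Give each original site $m$ the coordinate $s_m/P$, and every other node the coordinate 0. Let $w^{dep}$ be the absolute difference of coordinates. The extra hosts contribute exactly $s_m$ to the fee of an original site $m$, and nothing to each other's fees. The original sites contribute at most $\nu\bar s/P$ to any fee. There are fewer than $2P$ nodes, so the additional cost is at most $2\nu\bar s$. ∎

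## Appendix: Proof of Lemma 4

Consider any vertex $x$ with label $j\ge1$. We first show that

(∗) every site located neither at $x$ nor at an ancestor of $x$ is at distance at least $KR_x$ from $x$.

This is clear for the cloud and for descendants of $x$. The path to any other such site climbs to an ancestor $a$ and then descends at least one edge. By (3), its length is at least $K(R_x-R_a)+\rho KR_a\ge KR_x$.

Let $C_x$ be the cost of the client at $x$ at its worst admissible site, divided by $R_x$. With $y$ ranging over the children of $x$ that have positive labels, we claim that
$$C_x\ge j+B_jz_x-q\sum_yz_y.\tag{8}$$

*Case $z_x=0$.* All $z_y$ vanish, so we must show that every site costs at least $jR_x$. A site at $x$ has this fee. A site at an ancestor $a$ has a larger label, so it costs at least $\kappa K(R_x-R_a)+jR_a\ge jR_x$, using $j\le\kappa K$. By (∗), every other site costs at least $\kappa KR_x\ge jR_x$.

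*Case $z_x=1$.* By (∗), all listed sites are at distance at least $KR_x$, so every listed child is admissible. The child with label 0 is listed. The largest listed label $i$ is at least the number of listed children with positive labels, which is $j-1-\sum_yz_y$. Hence
$$C_x\ge\rho\kappa K+qi\ge\rho\kappa K+q(j-1)-q\sum_yz_y=j+B_j-q\sum_yz_y.$$

We now show by induction on $j$ that the subtree of $x$ contributes at least $\omega_xB_j(\varphi_j+z_x)$. The client at $x$ contributes $\omega_xC_x$. The subtree of a child $y$ with label $i\ge1$ contributes at least $\omega_yB_i(\varphi_i+z_y)=q\omega_x(\varphi_i+z_y)$. Adding these and using (8) cancels the terms $z_y$, and (4) gives the bound.

When every client uses its own site, the client at $x$ has weighted cost $\omega_xj$ and the anchors pay nothing. The same induction then gives exactly $\omega_xB_j\varphi_j$. For a child of the root, $\omega_xB_j=q$, which proves both statements.

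The lower bound also holds, divided by $|U|^T$, for each copy in the proof of Theorem 3, with ports regarded as sites at their hub. Indeed, merge all clients $(a,b)$ into one root, and merge each hub with its ports. This does not increase distances, and it yields the same tree with repeated subtrees. Distances from a vertex of a copy to its children are unchanged. The argument above uses only those distances and lower bounds on the others. ∎

## Appendix: Proof of Lemma 5

Subtracting consecutive instances of (4) gives $B_{j+1}\varphi_{j+1}=B_j\varphi_j+1+q\varphi_j$. Since $B_{j+1}=B_j+\rho$ and $q=1+\rho$, this says that $B_{j+1}(\varphi_{j+1}-\varphi_j)=1+\varphi_j$. With $\varphi_1=1/B_1$, we obtain
$$1+\varphi_{L+1}=\prod_{j=1}^{L+1}\Big(1+\frac1{B_j}\Big)\ \longrightarrow\ \exp\int_0^\lambda\frac{dv}{\rho(\kappa+v)}=\frac\alpha{\alpha-1},$$
where the last equality is (2). By (4), $Q=B_{L+1}\varphi_{L+1}-(L+1)$. Hence $Q/K$ tends to $Q_\infty=\rho(\kappa+\lambda)/(\alpha-1)-\lambda$. Using $\alpha(\lambda-1)=\rho(\kappa-1)$,
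$$(\alpha-1)(1+Q_\infty)=(\alpha-1)(1-\lambda)+\rho(\kappa+\lambda)=\rho-1+q\lambda.$$
The ratio in the lemma therefore tends to $1+(\rho-1+q\lambda)/(1+Q_\infty)=\alpha$. ∎
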